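# The Lévy Channel with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time channels whose output has independent increments, with a drift and jump intensities that are set by the input. The input alphabet is compact, the drift and the intensities obey continuity and peak conditions, and an average cost constraint is allowed. The peak-limited Poisson and white Gaussian channels are special cases. We show that adding an arbitrary càdlàg path to the output changes neither the capacity nor the reliability function at any positive rate, provided that the transmitter knows the path noncausally and random codes are allowed. If the path is random with a known law, deterministic codes suffice. The reliability function is given by a single-letter formula.

In discrete time, such absence of loss is exceptional. With finite alphabets, noncausal state information at the transmitter gives the same capacity as state information at both ends whenever the graph joining each state to its possible outputs is a forest. If the graph has a cycle, this fails for almost every channel that is positive on its edges.

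## I. Introduction

Channel-state information (CSI) at the transmitter can sometimes make up entirely for its absence at the receiver. Consider a memoryless channel $W(y|x,s)$ whose i.i.d. states are revealed noncausally to the transmitter alone. Gel'fand and Pinsker [2] proved that its capacity is
$$\max\; I(U;Y)-I(U;S), \tag{1}$$
where the maximum is over $P_{U|S}$ and maps $X=x(U,S)$.

In a few celebrated cases, (1) equals the capacity with CSI at both ends. Kuznetsov and Tsybakov [3] and Heegard and El Gamal [4] found this for defective memories. Costa [5] found it for Gaussian noise and Gaussian interference under an average-power constraint. His result was extended to ergodic interference by Cohen and Lapidoth [6], and to arbitrary interference by Erez, Shamai, and Zamir [7].

Bross, Lapidoth, and Wang [1] added a case that looks quite different. On the continuous-time, peak-limited Poisson channel, spurious counts of bounded average rate do not reduce capacity if the transmitter knows them in advance.

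Less is known about error exponents. The closest result to ours is due to Liu and Viswanath [8], who attained the reliability function of the wideband Gaussian channel in the presence of known Gaussian interference. They use pulse-position modulation under an energy constraint.

We ask what lies behind the Poisson example, and find that it belongs to a general property of continuous time. The continuous-time counterpart of a memoryless channel is one whose output, given the input, has independent increments. We call it a *Lévy channel*. We assume a compact input alphabet and the continuity and peak conditions of Section II-A.

Our main result is that, on every such channel, additive interference known noncausally to the transmitter costs nothing in capacity and nothing in error exponent, at any positive rate. The interference may be any càdlàg path if random codes are allowed, and any càdlàg process of known law if they are not. In particular, Wyner's reliability function of the Poisson channel [9] is unaffected by known spurious counts, and the reliability function of the white Gaussian channel is unaffected by known interference even under a peak constraint.

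The proof uses one auxiliary random variable for all these channels. It is built from a race between exponential clocks, one for each input letter, and it combines with the Poisson matching lemma of Li and Anantharam [10]. The density that arises is the simplex case of the moment measures of Cordero-Erausquin and Klartag [11], although we need none of their theory.

We also show that continuous time is essential. For finite alphabets, (1) equals the two-sided capacity when the state–output graph is a forest, and generically only then. The Poisson channel itself suffers a loss if it is slotted, has finitely many input levels, and reports the number of counts in each slot.

Section II defines the Lévy channel and bounds its performance without interference. Section III contains the main result, and Section IV treats discrete time. Logarithms are natural.

## II. Preliminary: the Lévy Channel

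### A. The Model

Let $\mathcal X$ be a compact metric space. Let $\sigma$ be a $d\times\ell$ matrix with linearly independent columns, where $\ell=0$ is allowed. Let $\nu$ be a measure on $\mathbb R^d\setminus\{0\}$ with $\int\min\{1,|z|^2\}\,d\nu<\infty$.

The input acts through a continuous drift $\theta:\mathcal X\to\mathbb R^\ell$ and a relative jump intensity $r(x,z)\ge0$, which is continuous in $x$ and measurable in $z$. We impose the peak condition
$$|r(x,z)-1|\le\kappa(z),\qquad \kappa\text{ bounded},\qquad\int\kappa^2\,d\nu<\infty. \tag{2}$$

Given a measurable input $x(t)$, $t\in[0,T]$, let
$$G(t)=B(t)+\int_0^t\theta(x(t'))\,dt',$$
where $B$ is a standard Brownian motion. Let $\Pi$ be an independent Poisson random measure of intensity $r(x(t),z)\,dt\,\nu(dz)$. The output is the càdlàg process
$$Z(t)=\sigma G(t)+\lim_{\epsilon\downarrow0}\left(\int_0^t\!\!\int_{|z|>\epsilon}z\,d\Pi-t\int_{\epsilon<|z|\le1}z\,d\nu\right). \tag{3}$$
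The limit exists as in the Lévy–Itô decomposition, because $\int_{|z|\le1}|z|\kappa\,d\nu<\infty$. Every input must satisfy
$$\frac1T\int_0^T\varphi(x(t))\,dt\le\Gamma, \tag{4}$$
where $\varphi$ is continuous and $\min\varphi<\Gamma$. The choice $\varphi=0$ removes this constraint.

Up to a fixed deterministic drift, the model includes:

- the Poisson channel of peak $A$ and dark current $\lambda$, with $\ell=0$, $\nu=\delta_1$, $\mathcal X=[0,A]$, and $r=x+\lambda$;
- the peak-limited white Gaussian channel, with $\nu=0$, $\mathcal X=[-A,A]$, and $\theta(x)=x$;
- photodetectors with random gains and thermal noise;
- channels with infinitely many jumps, such as the gamma channel with $\nu(dz)=z^{-1}e^{-z}dz$ on $z>0$ and $r=e^{-xz}$, $x\in[0,A]$.

More generally, any finite family of Lévy processes, no two of which are mutually singular on $[0,T]$, has this form with $\nu$ the average of their Lévy measures [15, Sec. IV.4c]. We shall not use this fact.

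For $X\sim P$ and $\rho\in[0,1]$, define
$$E_0(\rho,P)=\frac{\rho\operatorname{Var}_P\theta}{2(1+\rho)}+\int\Big(\mathsf E\,r(X,z)-\big(\mathsf E\,r(X,z)^{\frac1{1+\rho}}\big)^{1+\rho}\Big)\,d\nu, \tag{5}$$
where $\operatorname{Var}_P\theta=\mathsf E|\theta(X)-\mathsf E\theta(X)|^2$. The integrand is nonnegative. Let $\mathcal P$ be the set of laws with $\mathsf E\varphi(X)\le\Gamma$, and put
$$E(R)=\max_{P\in\mathcal P}\ \max_{0\le\rho\le1}\{E_0(\rho,P)-\rho R\}, \tag{6}$$
$$C=\max_{P\in\mathcal P}I(P),\qquad I(P)=\tfrac12\operatorname{Var}_P\theta+\int\big(\mathsf E[r\log r]-\mathsf Er\,\log\mathsf Er\big)\,d\nu. \tag{7}$$

These integrands are bounded, and they vanish to second order when all intensities are close to one. They are therefore dominated by a multiple of $\kappa^2$. The same holds for the divergences and variances of the mixtures used below, and all our continuity claims follow by dominated convergence. In particular, $E_0$ is continuous in $\rho$ and weakly continuous in $P$.

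Fatou's lemma gives $\liminf_{\rho\downarrow0}E_0(\rho,P)/\rho\ge I(P)$. Hence $E(R)>0$ for $R<C$.

### B. A Bound in the Absence of Interference

Let $p_0(T,R)$ be the infimum of the average error probability on (3) over codes with $M=\lceil e^{RT}\rceil$ codewords satisfying (4).

For the Poisson channel, the next bound is due to Wyner [9]. Our proof follows the plan of Shannon, Gallager, and Berlekamp [12], with the Ramsey argument of Komlós [13] and Blinovsky [14].

**Proposition 1.** *For every $R>0$,*
$$\limsup_{T\to\infty}-\frac1T\log p_0(T,R)\le E(R).$$
*If $R>C$, then $\liminf_{T\to\infty}p_0(T,R)>0$.*

*Proof.* Consider a pair $\omega=(\vartheta,v)$ of a drift and an intensity, possibly varying in time. An *observation of strength* $\tau\in[0,1]$ consists of a Brownian motion of drift $\sqrt\tau\,\vartheta$ and an independent Poisson measure of intensity $\tau v\,dt\,d\nu$. Write $\omega_x=(\theta(x),r(x,\cdot))$ and
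$$d(\omega\|\omega')=\tfrac12|\vartheta-\vartheta'|^2+\int\Big(v\log\frac v{v'}-v+v'\Big)d\nu .$$

We use the standard likelihood formulas [15, Ch. III]. Suppose that the drifts are bounded, that $v$ and $v'$ obey (2), and that $v=0$ wherever $v'=0$. Then the law under $\omega$ is absolutely continuous with respect to the law under $\omega'$. Under $\omega$, the log-likelihood ratio has mean $\tau\int_0^Td(\omega\|\omega')\,dt$ and variance
$$\tau\int_0^T\Big(|\vartheta-\vartheta'|^2+\int v\log^2\frac v{v'}\,d\nu\Big)dt. \tag{8}$$
For $0<\alpha<1$, define the mixture
$$[\omega,\omega']_\alpha=\big(\alpha\vartheta+(1-\alpha)\vartheta',\ v^\alpha v'^{\,1-\alpha}\big).$$
When a mixture is compared with either of its constituents, (8) is $O(T)$, uniformly for fixed $\alpha$.

The *composition* of a codeword is the law of $x(t)$ at a uniformly drawn time. If $P$ is the average composition of a code, comparison with the pair $(\mathsf E\theta,\mathsf Er)$ bounds the mutual information by $TI(P)\le TC$. Fano's inequality gives the second claim.

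For the first claim, it suffices to show that every sequence of codes with $T\to\infty$ has a subsequence whose error exponent is at most $E(R)$. The laws on $\mathcal X$ form a compact metrizable space. Along a subsequence we can thus find subcodes of size $M'=Me^{-o(T)}$ whose compositions converge uniformly to some $P\in\mathcal P$. The error probability of a code is at least $M'/M$ times that of its subcode, so we work with the subcodes.

*Step 1: every long list contains a close pair.* Fix $\beta>0$. We claim that there is an $L$ such that, for large $T$, any $L$ codewords include two, $m$ and $m'$, whose midpoint $\omega^\circ(t)=[\omega_{x_m(t)},\omega_{x_{m'}(t)}]_{1/2}$ satisfies
$$\frac1T\int_0^Td(\omega^\circ\|\omega_{x_m(t)})\,dt\le E_0(1,P)+\beta, \tag{9}$$
and likewise with $m'$ in place of $m$.

In the Hilbert space $L^2\big(dt/T;\ \mathbb R^\ell\oplus L^2(\nu)\big)$, define
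$$a_m=(\theta/2,\ \sqrt r-1),\qquad b_m=(0,\ \sqrt r\log r),$$
both evaluated along codeword $m$. These vectors have uniformly bounded norms. Let $j_m$ be the time average of $\int(r-1-\sqrt r\log r)\,d\nu$ along the same codeword. Expanding the left-hand side of (9) gives
$$\tfrac12\|a_m-a_{m'}\|^2+\tfrac12\big(\langle a_m,b_{m'}\rangle-\langle a_{m'},b_m\rangle\big)+\tfrac12(j_m-j_{m'}). \tag{10}$$
The last term tends to zero because the compositions converge.

Color each pair $m<m'$ by the four numbers $\langle a_m,a_{m'}\rangle$, $\langle b_m,b_{m'}\rangle$, $\langle a_m,b_{m'}\rangle$, $\langle a_{m'},b_m\rangle$, rounded to multiples of $1/k$. By Ramsey's theorem, if $L$ is large enough in terms of $k$, there is a monochromatic set of size $2k$.

Let $\bar a_1,\bar b_1$ be the averages over its first half, and $\bar a_2,\bar b_2$ those over its second half. Expanding the squares shows that $\|\bar a_1-\bar a_2\|^2$ and $\|\bar b_1-\bar b_2\|^2$ are $O(1/k)$. Hence
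$$\langle\bar a_1,\bar b_2\rangle-\langle\bar a_2,\bar b_1\rangle=O(k^{-1/2}).$$
Since the set is monochromatic, the middle term of (10) is $O(k^{-1/2})$ for all of its pairs.

Finally, let $a_P$ be the constant function $\mathsf E_P(\theta/2,\sqrt r-1)$. Then $\|a_m-a_P\|^2\to E_0(1,P)$. The average of $\frac12\|a_m-a_{m'}\|^2$ over the pairs in the set is at most $2k/(2k-1)$ times the average of $\|a_m-a_P\|^2$. Taking $k$ large proves (9).

*Step 2: splitting the observation.* Fix $\rho\in(0,1]$ and $\alpha=1/(1+\rho)$. With expectations under $P$, put
$$\omega_*=\big(\mathsf E\theta,\ (\mathsf Er^\alpha)^{1/\alpha}\big),\qquad\tilde\omega_x=[\omega_x,\omega_*]_\alpha,$$
$$R_\rho=\mathsf E\,d(\tilde\omega_X\|\omega_*),\qquad D_\rho=\mathsf E\,d(\tilde\omega_X\|\omega_X).$$
The mean intensity of $\tilde\omega_X$ is that of $\omega_*$, and the logarithms cancel in $D_\rho+\rho R_\rho$. Therefore
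$$D_\rho+\rho R_\rho=E_0(\rho,P). \tag{11}$$

Choose $\tau\in(0,1]$ and $\beta>0$ with $\tau R_\rho+\beta<R$. Give the receiver two conditionally independent observations of the codeword, of strengths $\tau$ and $1-\tau$. This can only help, since it can form $G=\sqrt\tau\,G_1+\sqrt{1-\tau}\,G_2$ and $\Pi=\Pi_1+\Pi_2$.

Let $e_m(o)$ be the error probability of message $m$ given that the first observation is $o$. For large $T$ and every $o$, fewer than $L$ messages satisfy
$$e_m(o)<e_*:=\tfrac14e^{-T((1-\tau)E_0(1,P)+2\beta)}.$$
Indeed, any $L$ messages contain a pair as in Step 1. If the second observation is drawn according to their midpoint, one of the two is missed with probability at least $1/2$. By (8), (9), and Chebyshev's inequality, that message has $e_m(o)\ge e_*$.

Let $\mathsf P_m$, $\mathsf V_m$, and $\mathsf Q$ be the laws of the first observation under $\omega_{x_m(t)}$, $\tilde\omega_{x_m(t)}$, and $\omega_*$. For large $T$, Chebyshev's inequality shows that the event
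$$\mathcal A_m=\Big\{\frac{d\mathsf V_m}{d\mathsf Q}\le e^{T(\tau R_\rho+\beta)},\ \ \frac{d\mathsf V_m}{d\mathsf P_m}\le e^{T(\tau D_\rho+\beta)}\Big\}$$
has $\mathsf V_m$-probability at least $1/2$ for every $m$. Consequently,
$$\begin{aligned}\frac1{M'}\sum_m\int e_m\,d\mathsf P_m&\ge\frac{e^{-T(\tau D_\rho+\beta)}}{M'}\int\sum_me_m\,1_{\mathcal A_m}\frac{d\mathsf V_m}{d\mathsf Q}\,d\mathsf Q\\&\ge e^{-T(\tau D_\rho+\beta)}\,e_*\Big(\frac12-\frac{L\,e^{T(\tau R_\rho+\beta)}}{M'}\Big).\end{aligned}$$
The last factor tends to $1/2$. Letting $\beta\downarrow0$, we find that the error exponent is at most
$$\tau D_\rho+(1-\tau)E_0(1,P)\qquad\text{whenever }\tau R_\rho<R. \tag{12}$$

*Step 3: choosing $\rho$ and $\tau$.* Fix $0<R'<R$, and note that $R_\rho$ is continuous on $(0,1]$. By (11), there are three cases.

- If $R_1\ge R'$, take $\rho=1$ and $\tau=R'/R_1$. Then (12) equals $E_0(1,P)-R'$.
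- If $R_\rho=R'$ for some $\rho$, take $\tau=1$. Then (12) equals $E_0(\rho,P)-\rho R'$.
- Otherwise $R_\rho<R'$ for all $\rho$. With $\tau=1$, (12) is at most $E_0(\rho,P)$, which vanishes as $\rho\downarrow0$.

In each case the exponent is at most $E(R')$. Letting $R'\uparrow R$ completes the proof. ∎

## III. Noncausal CSI

The receiver now observes
$$Y(t)=Z(t)+s(t),\qquad t\in[0,T], \tag{13}$$
where the state $s$ is a càdlàg path in $\mathbb R^d$. The transmitter knows all of $s$ before it starts, and the receiver does not know it.

A $(T,R)$ code has $M=\lceil e^{RT}\rceil$ messages. Its encoder maps the message and $s$ to an input satisfying (4), and its decoder maps $y$ to a message. A random code is selected by randomness that the two ends share and on which $s$ does not depend.

### A. Random Codes against Arbitrary States

Let $p(T,R)$ be the infimum, over random $(T,R)$ codes, of the supremum over all càdlàg $s$ of the average error probability.

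**Theorem 1.** *Under the assumptions of Section II-A, for every $R>0$,*
$$\lim_{T\to\infty}-\frac1T\log p(T,R)=\lim_{T\to\infty}-\frac1T\log p_0(T,R)=E(R).$$
*The random coding capacity of (13) is $C$, the capacity without interference.*

For example, the Gaussian channel of peak $A$ has $C=A^2/2$. Against arbitrary known interference, its exponent is $C/2-R$ for $0<R\le C/4$, and $(\sqrt C-\sqrt R)^2$ for $C/4\le R\le C$.

We use the following form of the Poisson matching lemma.

**Lemma 1** ([10, Lemmas 1 and 2]). *Let $\mu$ be a $\sigma$-finite measure on a Polish space $\mathcal U$. Let $\{(u_i,\tau_i)\}$ be a Poisson process on $\mathcal U\times[0,\infty)$ of intensity $\mu\times\mathrm{Leb}$. For a probability density $f$ with respect to $\mu$, let $U_f$ be the $u_i$ that minimizes $\tau_i/f(u_i)$. Then $U_f$ has density $f$. If $Y$ depends on the Poisson process only through $U_f$, and $\{f'_y\}$ is a measurable family of probability densities, then*
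$$\Pr[U_{f'_Y}\ne U_f]\le\mathsf E\min\Big\{1,\frac{f(U_f)}{f'_Y(U_f)}\Big\}.$$

*Proof of Theorem 1.* Since $s=0$ is allowed, $p\ge p_0$. By Proposition 1, it remains to construct random codes of exponent $E(R)$.

Finitely supported laws with $\mathsf E\varphi<\Gamma$ are dense in $\mathcal P$. Fix such a law $P$, with support $\mathcal X_0$, and fix $\rho\in(0,1]$ and $\beta>0$. We shall attain the exponent $E_0(\rho,P)-\rho R-\beta$. We may assume that $|\mathcal X_0|\ge2$, since otherwise $E_0=0$. Put $\alpha=1/(1+\rho)$. Three parameters $\epsilon,\delta,\eta\in(0,1)$ will be chosen later, independently of $T$ and $s$.

*Step 1: the race.* On the hyperplane
$$H=\Big\{w\in\mathbb R^{\mathcal X_0}:\sum_xP(x)w_x=0\Big\},$$
let $k(w)$ be the probability density proportional to $\exp(\min_xw_x)$. Let $\chi(w)$ be the index of the smallest coordinate, with ties broken in a fixed order.

To identify this law, take independent exponential variables $E_x$ of rates $P(x)$, and write the vector $(E_x)$ as $w+a\mathbf 1$ with $w\in H$. The joint density of $(w,a)$ is proportional to $e^{-a}$ on $\{a\ge-\min_xw_x\}$. Integrating over $a$ shows that $w$ has density $k$. Thus, if $F\sim k$, then:

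- $\chi(F)$ has law $P$;
- given $\chi(F)=x$, the gaps $F_{x'}-F_x$, $x'\ne x$, are independent exponentials of rates $P(x')$.

*Step 2: the rule for one slot.* Call a jump *large* if its norm exceeds $\epsilon$. A càdlàg path $y$ has a finite number $N_y$ of large jumps. In a given time slot, let $J(y)$ be the multiset of its large jumps. Let $g(y)$ be $\sigma^+$ applied to the increment of $y$ over the slot with those jumps removed, where $\sigma^+$ is a left inverse of $\sigma$.

Put $\psi_x=\alpha(\theta(x)-\mathsf E\theta)$, and define the linear map $\Lambda:\mathbb R^\ell\to H$ by $(\Lambda g)_x=\psi_x\cdot g$. Put also
$$h_x(z)=\frac{(r(x,z)+\delta)^\alpha}{\sum_{x'}P(x')(r(x',z)+\delta)^\alpha}.$$
These weights are bounded above and away from zero. Let $h_x(J)=h_x(z)$ if $J$ consists of the single jump $z$, and let $h_x(J)=1$ otherwise. Then $\sum_xP(x)h_x(J)=1$ for every $J$. By Step 1,
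$$K(u|g,J)=k(\Lambda g-u)\,h_{\chi(\Lambda g-u)}(J) \tag{14}$$
is a positive probability density on $H$.

*Step 3: the code.* Move the deterministic term $-t\int_{\epsilon<|z|\le1}z\,d\nu$ from $Z$ to $s$, which leaves $Y$ unchanged. Fix an integer $n_0$. When $[0,T]$ is cut into $n$ slots of length $\Delta=T/n$, write $g_j$ and $J_j$ for the data of slot $j$. The encoder applies (14) to the interference, and the decoder applies the same rule to the output.

- **Codebook:** Draw the Poisson process of Lemma 1 on the set of tuples $(m,n,u_1,\dots,u_n)$, where $m$ is a message, $n\ge1$, and $u_j\in H$. Use counting measure for $m$ and $n$, and Lebesgue measure for the $u_j$.
- **Encoder:** Select $U_f$, where $f$ is the following law. The coordinate $m$ is the message to be sent, $n$ is uniform on the integers in $\big(n_0(N_s+1)^2,\ 2n_0(N_s+1)^2\big]$, and the $u_j$ are independent with densities $K(\cdot|g_j(s),J_j(s))$. Throughout slot $j$, send
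$$X_j=\chi(\Lambda g_j(s)-u_j).$$
- **Decoder:** Select $U_{f'_y}$, where under $f'_y$ the message is uniform, $n$ is uniform on $\{1,\dots,2n_0(N_y+1)^2\}$, and the $u_j$ are independent with densities $K(\cdot|g_j(y),J_j(y))$. Output its message coordinate.

We postpone the cost constraint to Step 6. Fix $s$ and the message. Almost surely $Z$ does not jump at any of the countably many jump times of $s$. Hence
$$g_j(Y)=g_j(s)+g_j(Z),\qquad J_j(Y)=J_j(s)\cup J_j(Z),\qquad N_Y=N_s+N_Z.$$
The ratio in Lemma 1 is therefore
$$2M\Big(\frac{N_Y+1}{N_s+1}\Big)^2\prod_{j=1}^n\Theta_j,\qquad\Theta_j=\frac{K(u_j|g_j(s),J_j(s))}{K(u_j|g_j(Y),J_j(Y))}.$$
The squared factor is at most $(1+N_Z)^2\le4\eta^{-2}e^{\eta N_Z}$. Given $n$, the slots are independent. Since $\min\{1,a\}\le a^\rho$,
$$\Pr[\text{error}]\le8\eta^{-2}M^\rho\ \mathsf E\prod_{j=1}^n\mathsf E\big[\Theta_j^\rho e^{\eta|J_j(Z)|}\,\big|\,n\big]. \tag{15}$$

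*Step 4: the continuous part of a slot.* Fix a slot with $\Delta\le1$ and drop its index. Write $F=\Lambda g(s)-u$, $X=\chi(F)$, $\xi=g(Z)$, $J=J(Z)$, and $X'=\chi(F+\Lambda\xi)$. Then
$$\Theta=e^\Phi\,\frac{h_X(J(s))}{h_{X'}(J(s)\cup J)},\qquad\Phi=\min_xF_x-\min_x(F+\Lambda\xi)_x. \tag{16}$$
Given $X=x$, the gaps of $F$, the increment $\xi$, and the multiset $J$ are independent, and the gaps are distributed as in Step 1. In this step, $c$ denotes constants that do not depend on $\epsilon$, $\delta$, $\eta$, $\Delta$, or $s$.

Condition on $X=x$ and on $\xi$, and put $d_{x'}=(\psi_x-\psi_{x'})\cdot\xi$. Then
$$\Phi=-\psi_x\cdot\xi+\Phi_0,\qquad\Phi_0=\max_{x'}\{d_{x'}-(F_{x'}-F_x)\}\ge0.$$
The union bound gives
$$\Pr[\Phi_0>a\mid x,\xi]\le\sum_{x'}P(x')(d_{x'}-a)^+,\qquad a\ge0.$$
We also have
$$|\Phi|\le c|\xi|,\qquad\Pr[X'\ne X\mid x,\xi]\le c|\xi|. \tag{17}$$
Integrating the tail bound against $\rho e^{\rho a}\,da$ yields
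$$\mathsf E[e^{\rho\Phi_0}\mid x,\xi]\le1+\frac\rho2e^{c|\xi|}\sum_{x'}P(x')(d_{x'}^+)^2.$$
It follows that
$$\mathsf E[e^{\rho\Phi}\mid x,\xi]\le1-\rho\,\psi_x\cdot\xi+Q_x(\xi)+c|\xi|^3e^{c|\xi|}, \tag{18}$$
where
$$Q_x(\xi)=\frac{\rho^2}2(\psi_x\cdot\xi)^2+\frac\rho2\sum_{x'}P(x')(d_{x'}^+)^2.$$

Now $\xi=B_\Delta+\theta(x)\Delta+\zeta$, where $B_\Delta\sim\mathcal N(0,\Delta I)$ and $\zeta$ comes from the compensated jumps of norm at most $\epsilon$. Let $\gamma^2=\int_{|z|\le\epsilon}|z|^2d\nu$, which vanishes as $\epsilon\downarrow0$. By (2) and the Cauchy–Schwarz inequality,
$$|\mathsf E\zeta|\le c\gamma\Delta,\qquad\mathsf E|\zeta|^2\le c\gamma^2\Delta.$$
Since $|Q_x(\xi)-Q_x(\xi')|\le c|\xi-\xi'|(|\xi|+|\xi'|)$, replacing $\xi$ by $B_\Delta$ changes $\mathsf EQ_x$ by at most $c\Delta(\gamma+\sqrt\Delta)$.

The mean of the last term of (18) obeys the same bound. To see this, let $\mathrm{ch}(y)=\cosh y-1-y^2/2$. For a sufficiently large constant $a$, the function $|\xi|^4e^{2c|\xi|}$ is at most a constant times $\sum_i\mathrm{ch}(a\xi_i)$. The Lévy–Khintchine formula gives
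$$\mathsf E\,\mathrm{ch}(a\xi_i)=\Delta\int_{|z|\le\epsilon}\mathrm{ch}\big(a(\sigma^+z)_i\big)\,r(x,z)\,d\nu+O(\Delta^2)=O(\gamma^2\Delta+\Delta^2).$$
The Cauchy–Schwarz inequality, together with $\mathsf E|\xi|^2\le c\Delta$, now gives the stated bound.

Finally, $\mathsf E\big[((v\cdot B_\Delta)^+)^2\big]=|v|^2\Delta/2$ for every vector $v$. Averaging (18) over $x\sim P$, we obtain
$$\begin{aligned}\sum_xP(x)\,\mathsf E[e^{\rho\Phi}|x]&\le1+\Delta\Big(-\rho\alpha+\frac{\rho^2\alpha^2}2+\frac{\rho\alpha^2}2\Big)\operatorname{Var}_P\theta+c\Delta(\gamma+\sqrt\Delta)\\&=1-\Delta\,\frac{\rho\operatorname{Var}_P\theta}{2(1+\rho)}+c\Delta(\gamma+\sqrt\Delta).\end{aligned} \tag{19}$$
This is the Gaussian part of (5), and the size of the interference has played no role in it.

*Step 5: the jumps of a slot.* Suppose first that $J(s)$ is empty, so that $X\sim P$. Given $X=x$, the multiset $J$ is a Poisson process on $\{|z|>\epsilon\}$ of finite intensity $\Delta\,r(x,z)\,d\nu$. By (17), as $\Delta\downarrow0$ we have $e^{\rho\Phi}\to1$ in mean and $\Pr[X'\ne X]\to0$. Separating the cases $|J|=0$, $|J|=1$, and $|J|\ge2$ in (16) gives
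$$\mathsf E[\Theta^\rho e^{\eta|J|}]=\mathsf Ee^{\rho\Phi}+\Delta\int_{|z|>\epsilon}\sum_xP(x)\,r(x,z)\big(e^\eta h_x(z)^{-\rho}-1\big)\,d\nu+o(\Delta). \tag{20}$$
None of these terms depends on $s$.

Because $1-\alpha\rho=\alpha$, the integrand converges boundedly to $(\mathsf Er^\alpha)^{1+\rho}-\mathsf Er$ as $\delta,\eta\downarrow0$. We may therefore choose first $\epsilon$, then $\delta$ and $\eta$, and then $\Delta_0\le1$, so that (19) and (20) imply
$$\mathsf E[\Theta^\rho e^{\eta|J|}]\le e^{-\Delta(E_0(\rho,P)-\beta)},\qquad\Delta\le\Delta_0. \tag{21}$$
From here on, constants may depend on $\epsilon$, $\delta$, and $\eta$, but not on $s$ or $T$.

Suppose next that $J(s)$ is not empty. The quotient of weights in (16) is uniformly bounded, and it equals one unless $X'\ne X$ or $J\ne\emptyset$. By (17),
$$\mathsf E[\Theta^\rho e^{\eta|J|}]\le\mathsf E\big[e^{c|\xi|+\eta|J|}\big(1+c|\xi|+c\,1\{J\ne\emptyset\}\big)\big]\le1+c'\sqrt\Delta. \tag{22}$$

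*Step 6: conclusion.* Take $n_0\ge T/\Delta_0$. At most $N_s$ slots are of the kind in (22), and the encoder's choice of $n$ ensures that $N_s\sqrt\Delta\le\sqrt{T/n_0}$. Substituting (21) and (22) in (15) gives
$$\Pr[\text{error}]\le8\eta^{-2}M^\rho\exp\Big(-T\big(E_0(\rho,P)-\beta\big)+c\sqrt{T/n_0}\Big). \tag{23}$$

Given $n$, the inputs $X_j$ are independent, and all but a fraction at most $1/n_0$ of them have law $P$. Since $\varphi$ is bounded and $\mathsf E_P\varphi<\Gamma$, Chebyshev's inequality shows that (4) fails with probability $O(1/n_0)$, uniformly in $s$. When it fails, let the encoder send a constant input of least cost instead. This adds $O(1/n_0)$ to (23).

For each $T$ we may take $n_0$ as large as we please. Thus, for every $s$ and every message, the error probability is at most
$$9\eta^{-2}M^\rho e^{-T(E_0(\rho,P)-\beta)}.$$
Optimizing over $P$ and $\rho$ and letting $\beta\downarrow0$ gives the exponent $E(R)$. The claim about capacity follows from Proposition 1 and from $E(R)>0$ for $R<C$. ∎

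### B. Deterministic Codes against Random States

Now let the interference be a random càdlàg process $S$. We assume that it is independent of the message and, given the input, independent of $Z$. The code may depend on its law.

**Theorem 2.** *Under the assumptions of Section II-A, and for any law of $S$, the least average error probability of deterministic $(T,R)$ codes has exponent $E(R)$ for every $R>0$. The capacity is $C$.*

*Proof.* The bound in Theorem 1 is uniform in $s$, so it survives averaging over $S$. By Fubini's theorem, some realization of the random code does at least as well as the average.

Conversely, fix a code and a realization $s$. This defines a code for (3), whose receiver adds $s$ before decoding. Its error probability is at least $p_0(T,R)$. Averaging over $S$ and applying Proposition 1 completes the proof. ∎

## IV. Discrete Time

The slots in Section III were allowed to become arbitrarily short. We now show that no comparable theorem holds in discrete time.

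Consider a memoryless channel $W(y|x,s)$ with finite input and state alphabets and no cost constraint. The states are i.i.d., and each has positive probability. Call the channel *lossless* if (1) equals the capacity with CSI at both ends. Let $q(\cdot|s)$ be the capacity-achieving output law of $W(\cdot|\cdot,s)$. It is unique, and it is positive on every output that can occur in state $s$.

The maximum in (1) is attained by a finite $U$. This remains true for a countable output alphabet, because $I(U;Y)=I(X,S;Y)-I(X,S;Y|U)$ and mutual information is continuous in the law of a finite input. Moreover, when $X=x(U,S)$,
$$I(U;Y)-I(U;S)=I(X;Y|S)-I(U;S|Y).$$
This gives the familiar Markov condition for the absence of rate loss (see, e.g., [16]). The channel is lossless if, and only if, there are $P(u|s)$, $x(u,s)$, and a stochastic matrix $K(u|y)$ such that $x(U,s)$ achieves capacity in each state $s$ and
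$$P(u|s)\,W(y|x(u,s),s)=q(y|s)\,K(u|y)\qquad\text{for all }u,s,y. \tag{24}$$

The *state–output graph* is the bipartite graph that joins $s$ to $y$ when $W(y|x,s)>0$ for some $x$.

**Theorem 3.** *Let all alphabets be finite, with at least two inputs.*

*(a) If the state–output graph is a forest, the channel is lossless.*

*(b) Fix a state–output graph that contains a cycle. Consider the channels with this graph for which $W(y|x,s)>0$ for all $x$ whenever $s$ and $y$ are joined. The lossless ones among them lie in a set of Lebesgue measure zero.*

*Proof.* (a) We glue the backward channels along the forest, much as marginals are glued in [17]. Let $P_s$ be an optimal input law in state $s$. For a neighbor $y$ of $s$, put
$$B_s(x|y)=\frac{P_s(x)W(y|x,s)}{q(y|s)}.$$
For any output $y$, let $\pi_s(y)$ be the first output on the path from $s$ to $y$. If there is no such path, let it be a fixed neighbor of $s$. Let $u$ range over the maps from states to inputs, and set
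$$x(u,s)=u(s),\qquad K(u|y)=\prod_sB_s\big(u(s)\,\big|\,\pi_s(y)\big).$$

Fix $s$, and let $y$ range over its neighbors. Then $\pi_s(y)=y$. For $s'\ne s$, the output $\pi_{s'}(y)$ does not depend on $y$, because the neighbors of $s$ remain connected when $s'$ is deleted. Hence (24) holds with
$$P(u|s)=P_s(u(s))\prod_{s'\ne s}B_{s'}\big(u(s')\,\big|\,\pi_{s'}(y)\big),$$
under which $u(s)$ has law $P_s$. For all other $y$, both sides of (24) vanish.

(b) Let the cycle be $y_0,s_1,y_1,\dots,s_k,y_k=y_0$, and suppose that the channel is lossless. If $P(u|s_1)>0$, then (24) and the positivity of $W$ show successively that all $K(u|y_j)$ and $P(u|s_j)$ are positive. Taking ratios in (24) and multiplying around the cycle gives
$$\prod_{j=1}^k\frac{W(y_j|x(u,s_j),s_j)}{W(y_{j-1}|x(u,s_j),s_j)}=\prod_{j=1}^k\frac{q(y_j|s_j)}{q(y_{j-1}|s_j)}. \tag{25}$$

Outside a null set of channels, state $s_1$ has positive capacity. There are then $u$ and $u'$, both of positive probability given $s_1$, with $x(u,s_1)\ne x(u',s_1)$. The left-hand sides of (25) for $u$ and $u'$ must be equal. This is a nontrivial polynomial condition on $W$, because the row $W(\cdot|x(u,s_1),s_1)$ occurs on only one side. There are finitely many such conditions, and each defines a null set. ∎

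Part (a) covers the binary memory whose defective cells are stuck, and the slotted channel with binary detector used in [1]. It also covers every channel with outputs $\{0,1\}$ to which a bounded integer interference is added. With three consecutive output values, two consecutive values of the interference already create a cycle. Our last result shows that photon counting does not fall in the exceptional set.

**Theorem 4.** *Let $Y=Z+S$, where $Z$ is Poisson of mean $x+\lambda$, $\lambda\ge0$, and $x$ ranges over a finite set of at least two nonnegative levels. Let $S$ take finitely many nonnegative integer values, including $0$ and $1$. Then the capacity with noncausal CSI at the transmitter is strictly smaller than the capacity without spurious counts.*

*Proof.* The capacity with CSI at both ends is the capacity without spurious counts, and $q(y|s)=q(y-s)$. Here
$$m(y):=y!\,q(y)=\mathsf E[e^{-\mu}\mu^y]>0,\qquad y\ge0,$$
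where $\mu=X+\lambda$ and $X$ is an optimal input. The variable $\mu$ is bounded and not constant.

Suppose that (24) holds, and choose $u$ with $K(u|2)>0$. For $s=0,1$, both $P(u|s)$ and $\mu_s=x(u,s)+\lambda$ are then positive. Dividing (24) for $s=0$ by (24) for $s=1$ shows that, for some $c>0$,
$$\frac{m(y)}{m(y-1)}=c\Big(\frac{\mu_0}{\mu_1}\Big)^y,\qquad y\ge1.$$
The left-hand side is bounded, so $\mu_0\le\mu_1$. Hence $m(2)m(0)\le m(1)^2$. This contradicts the Cauchy–Schwarz inequality, which is strict because $\mu$ is not constant. ∎

## References

[1] S. Bross, A. Lapidoth, and L. Wang, "The Poisson channel with side information," arXiv:0906.4643, 2009.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[3] A. V. Kuznetsov and B. S. Tsybakov, "Coding in a memory with defective cells," *Probl. Inf. Transm.*, vol. 10, 1974.

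[4] C. Heegard and A. El Gamal, "On the capacity of computer memory with defects," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[5] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[6] A. S. Cohen and A. Lapidoth, "Generalized writing on dirty paper," in *Proc. IEEE ISIT*, 2002.

[7] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[8] T. Liu and P. Viswanath, "Opportunistic orthogonal writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[9] A. D. Wyner, "Capacity and error exponent for the direct detection photon channel, Parts I and II," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[10] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, 2021; arXiv:1812.03616.

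[11] D. Cordero-Erausquin and B. Klartag, "Moment measures," *J. Funct. Anal.*, vol. 268, 2015.

[12] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Inf. Control*, vol. 10, 1967.

[13] J. Komlós, "A strange pigeon-hole principle," *Order*, vol. 7, 1990.

[14] V. M. Blinovsky, "New approach to estimation of the decoding error probability," *Probl. Inf. Transm.*, vol. 38, 2002.

[15] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[16] S. S. Pradhan, J. Chou, and K. Ramchandran, "Duality between source coding and channel coding and its extension to the side information case," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[17] N. N. Vorob'ev, "Consistent families of measures and their extensions," *Theory Probab. Appl.*, vol. 7, 1962.
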